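# MINIMUM CONCAVE COST SERIES AND PARALLEL PRODUCTION SYSTEMS WITH DETERMINISTIC DEMANDS—A LINEAR HOLDING COST CASE

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computation needed to find an exactly optimal $n$-period schedule for an uncapacitated system with a fixed number $N\ge2$ of facilities, concave production costs and linear holding costs, when

(i) the facilities are in series and demand may be lost at a linear penalty, or

(ii) the facilities are in parallel and supply a common market.

The worst-case answer is $n^{\Theta(\log n)}$ for (i) and $\exp\Theta((\log n)^{\lfloor N/2\rfloor+1})$ for (ii). The upper bounds come from one dynamic programming algorithm, which solves every fixed acyclic system with such costs in quasi-polynomial time. The lower bounds hold unconditionally for the number of cost evaluations. Under the Exponential Time Hypothesis they also hold for the running time when each production cost is an explicit set-up cost plus a concave quadratic. Under that hypothesis these problems are therefore neither polynomially solvable nor NP-hard.

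## 1. Introduction and Summary

Suppose that $N$ facilities without capacity limits must meet known demands over $n$ periods. Each production cost is concave and non-decreasing on $[0,\infty)$ and vanishes at zero; a set-up cost is permitted. Holding, backlogging, delivery and lost sales, where present, are charged at non-negative linear rates. All costs may vary with the period. Throughout, $N$ is fixed, and the constants in $O$, $\Omega$ and $\Theta$ may depend on it.

We consider two ways of giving the production costs. In the *oracle model* we count arithmetic operations, comparisons and evaluations of a cost at a point. In the *quadratic model* all data are rational, and each production cost equals $\alpha+\beta x-\gamma x^2$ for $0<x\le R$, where $\alpha,\beta,\gamma\ge0$ and $R$ is the total demand. There we count ordinary running time.

Zangwill [16] solved the series system with one market in $O(Nn^4)$ operations. Konno [11] retained this bound with backlogging at the last facility, and also considered an intermediate market. Later work [9], [1], [17] showed that series systems with markets at all facilities are polynomially solvable for fixed $N$ and NP-hard when $N$ varies. These algorithms allow concave holding costs. They rest on the fact that an optimal lot consists of consecutive demands of each market, so that only polynomially many lot sizes need to be examined.

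This fact fails when a demand may be lost, or may be served by a second facility. A lot can then consist of an arbitrary subset of the demands. One facility with lost sales and set-up costs is still easy [2], as is the production-transportation problem with a fixed number of nonlinear costs [14]. Multi-plant problems are NP-hard when the number of plants varies [5]. For our systems, however, the general concave cost method of Erickson, Monma and Veinott [6] is exponential in $n$, and dynamic programming over stock levels depends on the magnitude of the demands. We know of no earlier subexponential bound in $n$, and of no superpolynomial lower bound for fixed $N$.

We show that the number of lot sizes which must be examined lies strictly between polynomial and exponential. For $N\ge2$, in the oracle model, we obtain the following bounds.

| System | Operations required |
|---|---|
| Series, with backlogging [11] | $O(Nn^4)$ |
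| Series, with lost sales | $n^{\Theta(\log n)}$ |
| Parallel, with a common market | $\exp\Theta\big((\log n)^{\lfloor N/2\rfloor+1}\big)$ |
| Any acyclic system | at most $\exp O\big((\log n)^{\lfloor N(N+1)/4\rfloor+1}\big)$ |

Thus Konno's result has no polynomial counterpart for lost sales, even with two facilities. In the parallel system, each further pair of facilities raises the power of the logarithm by exactly one.

The Exponential Time Hypothesis (ETH) [10] asserts that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$. Under ETH our two lower bounds hold in the quadratic model as well. The parallel systems with $2,4,6,\dots$ facilities then form a strictly increasing hierarchy of problems between P and the NP-complete problems.

Our methods are related to parametric shortest paths. With one parameter, Gusfield [8] proved that the shortest path changes $n^{O(\log n)}$ times. Carstensen [4] showed that this is tight; see also Mulmuley and Shah [12] and, for planar graphs, Gajjar and Radhakrishnan [7]. Nikolova et al. [13] applied these bounds to nonlinear path objectives. Lemma 3 below follows the recursive copying idea of [4], [12], [7]. Its new feature is that it computes a square exactly, in a form that can be substituted into itself. This substitution, together with the matching algorithm, gives the higher powers of the logarithm.

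## 2. Acyclic System with Linear Holding Costs

We describe the system as an uncapacitated flow network. It has a source, also written $(i,0)$, and a node $(i,k)$ for each period $i$ and facility $k$. Each period has at most $N$ market nodes, which carry the demands. The arcs are of the following kinds:

- *production arcs*, also called *lots*, $(i,j)\to(i,k)$ with $0\le j<k\le N$;
- holding arcs $(i,k)\to(i+1,k)$ and backlogging arcs $(i+1,k)\to(i,k)$;
- delivery arcs from $(i,k)$ to a market node of period $i$, and lost-sale arcs from the source to a market node.

A lot $e$ has a concave cost $c_e$, and all other arcs have linear costs. Any arc may be absent, provided that the demands can be met.

In the *parallel system*, all lots leave the source and each period has one market node. In the *series system*, lots lead from facility $k-1$ to facility $k$, only facility $N$ may backlog, and the single market node of each period is served by facility $N$ or by a lost-sale arc.

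A *plan* $p$ on an interval $I$ of periods chooses a simple path from the source to each market node of $I$ with positive demand. Let $X(p)$ be the resulting vector of arc flows, and let $a(p)$ be the cost on the linear arcs. A simple path is determined by its lots and its last arc, so a single period has only $n^{O(1)}$ plans. For plans $P$ on the whole horizon, our problem is

$$
\text{minimize}\quad C(P)=a(P)+\sum_e c_e(X_e(P)). \tag{1}
$$

We shall often use that each $c_e$ is subadditive.

Fix an order of the arcs, and let $P^*$ minimize the pair $(C(P),X(P))$ lexicographically. The *span* of a lot used by $P^*$ is the interval from the first to the last period whose demand it helps to serve.

**Theorem 1.** *The plan $P^*$ is unique, and its flow has minimum cost among all feasible flows. No period lies in the spans of more than $K$ lots, where $K=N(N+1)/2$ in general and $K=N$ for the series and parallel systems. In the series system, any two spans are nested or disjoint.*

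*Proof.*

(i) In an extreme flow, the positive arcs form a tree directed away from the source [15]. Hence an extreme flow comes from exactly one plan. Every feasible flow is a convex combination of extreme flows plus a non-negative circulation. By monotonicity and concavity, some extreme flow is optimal, and therefore so is $X(P^*)$.

Decompose $X(P^*)$ in this way. Every extreme flow that occurs is optimal, and hence lexicographically at least $X(P^*)$. Their convex combination is at most $X(P^*)$, so they all equal $X(P^*)$. Thus $X(P^*)$ is extreme and $P^*$ is unique.

(ii) If the span of $e$ contains $i$, the subtree below $e$ contains a node $(i,k)$, because each of its arcs changes the period by at most one. So $e$ lies on the tree path to one of $(i,1),\dots,(i,N)$. The path to $(i,k)$ contains at most $k$ lots, and only one in the parallel system. This gives the general and parallel values of $K$.

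(iii) For the series system we use the crossing argument of [11, Theorem 1]. Two lots $e,e'$ of facility $k$ have disjoint subtrees. Suppose that $e$ serves periods $\alpha$ and $\beta$, and $e'$ serves $\gamma$, with $\alpha<\gamma<\beta$. The first subtree joins $(\alpha,N)$ to $(\beta,N)$ within rows $k,\dots,N$ of the grid. The second joins row $k$ to $(\gamma,N)$ within the same rows. By planarity they meet, a contradiction.

So the spans of one facility are disjoint. Each span of facility $k+1$ lies in a span of facility $k$, and the remaining assertions follow. ∎

Call a span *inner* to an interval $I$ if it lies in $I$ and contains neither end of $I$. The *depth* of $I$ is the largest number of lots whose spans are inner to $I$ and share a period. Let $B(I)$ be the set of lots whose spans contain an end of $I$. Then $|B(I)|\le2K$.

**Lemma 1.** *Let $B=B(I)$, and let $p^*$ be the restriction of $P^*$ to $I$. There is $\pi\in\mathbb R^B$ such that $p^*$ is the only plan on $I$ which lexicographically minimizes $(\Phi(p),X(p))$, where*

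$$
\Phi(p)=a(p)+\sum_{e\notin B}c_e(X_e(p))+\sum_{e\in B}\pi_eX_e(p). \tag{2}
$$

*Proof.* For $e\in B$, let $\pi_e$ be a supergradient of $c_e$ at $X_e(P^*)>0$. Let $P$ be obtained from $P^*$ by replacing $p^*$ with $p$. In $P^*$, a lot outside $B$ serves only periods in $I$ or only periods outside $I$. Subadditivity for these lots, and the supergradient inequality for the lots in $B$, give

$$C(P)-C(P^*)\le\Phi(p)-\Phi(p^*).$$

Also $X(P)-X(P^*)=X(p)-X(p^*)$. The assertion follows from the uniqueness of $P^*$. ∎

The vector $\pi$ is unknown, so we shall optimize for all $\pi$ at once. Bounds of the following kind are known (see [8] for one parameter and [3] for several). We include a proof because ties matter here.

**Lemma 2.** *Fix $b$. Let an acyclic directed multigraph have $V\ge2$ nodes, $E$ arcs, and at most $n$ arcs on any path. Each arc has a vector in $\mathbb R^b$ and a key, which is a real vector of length $n^{O(1)}$. Both are added along paths. In $\exp O(\log(E+2)+\log n\log V)$ operations we can list paths between two given nodes so that, for every $\omega\in\mathbb R^b$, the list contains a path lexicographically minimizing $(\omega\cdot\mathrm{vector},\mathrm{key})$, if any path exists.*

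*Proof.* A *cell* is a non-empty subset of $\mathbb R^b$ defined by linear equations and strict inequalities. A family of $H$ hyperplanes divides a cell into $O(H^b)$ cells, counting all dimensions. These can be listed by inserting the hyperplanes one at a time and testing feasibility by Fourier–Motzkin elimination, which is polynomial for fixed $b$.

First divide $\mathbb R^b$ by the hyperplanes on which two parallel arcs have equal weight. Within each cell, a fixed arc is best for each pair of adjacent nodes.

Suppose that in a cell we know, for all nodes $u,v$, a path $P_{uv}$ which is best throughout the cell among paths with at most $2^j$ arcs. Divide the cell by the at most $V^4$ hyperplanes comparing $P_{uw}P_{wv}$ with $P_{uw'}P_{w'v}$. In each new cell, these comparisons and the keys determine best paths with at most $2^{j+1}$ arcs. After $\lceil\log_2n\rceil$ rounds we are done, and there are $(E+2)^{O(1)}V^{O(\log n)}$ cells. ∎

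We now build, for every interval $I$, a list $\mathcal L_d(I)$ of plans on $I$. It will contain the restriction of $P^*$ whenever $I$ has depth at most $d$.

**Algorithm.** (Acyclic System)

(i) $d=0$. For every $I$ and every set $B$ of at most $2K$ lots, consider the plans on $I$ which use no lot outside $B$. For these, (2) is a sum over periods. Divide the space of $\pi$ by the hyperplanes comparing two such plans for the same single period. For each cell, combine the lexicographically best choices of all periods, and put the result in $\mathcal L_0(I)$.

(ii) $d=1,\dots,K-1$. Form a set $W_d$ of *carry vectors*, indexed by the lots. It contains zero. If $d\ge2$, it also contains every vector obtained from $(X_e(p))_e$, for a plan $p$ in any list $\mathcal L_{d-2}(\cdot)$, by keeping at most $K$ coordinates and setting the others to zero. For the series system, take $W_d=\{0\}$ instead.

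For $I=\{\alpha,\dots,\beta\}$ and every set $B$ of at most $2K$ lots, form a graph $G_d(I,B)$. Its nodes are the pairs $(i,z)$ with $\alpha-1\le i\le\beta$ and $z\in W_d$. Each $p\in\mathcal L_{d-1}(\{i+1,\dots,j\})$ gives an arc from $(i,z)$ to $(j,z')$ whenever

$$\xi_e=z_e+X_e(p)-z'_e\ge0\qquad\text{for all lots }e\notin B.$$

This arc has key $X(p)$ and vector

$$
\Big(a(p)+\sum_{e\notin B}c_e(\xi_e),\ \ (X_e(p))_{e\in B}\Big). \tag{3}
$$

Apply Lemma 2 to the paths from $(\alpha-1,0)$ to $(\beta,0)$. Concatenate the plans along each listed path, and put the result in $\mathcal L_d(I)$.

(iii) Form $G_K(\{1,\dots,n\},\emptyset)$ in the same way. Its arc vectors are scalars. Output the plan of a shortest path from $(0,0)$ to $(n,0)$.

**Theorem 2.** *For fixed $N$, the algorithm finds an optimal schedule in $\exp O((\log n)^{\lfloor K/2\rfloor+1})$ operations, with $K$ as in Theorem 1. For the series system it needs only $n^{O(\log n)}$ operations. In the quadratic model the same bounds hold for the running time, up to a factor polynomial in the input length.*

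*Proof.*

(i) Consider a path from $(\alpha-1,0)$ to $(\beta,0)$, with plan $p$. For $e\notin B$, the amounts $\xi_e$ along the path sum to $X_e(p)$. By subadditivity, the weight of the path under $\omega=(1,\pi)$ is at least $\Phi(p)$.

(ii) We show by induction that $\mathcal L_d(I)$ contains the restriction $p^*$ of $P^*$ if $I$ has depth at most $d$. Take $B=B(I)$. If $d=0$, then $p^*$ uses only lots in $B$, and Lemma 1 applies.

Let $d\ge1$, and let $A_1,A_2,\dots$ be the distinct maximal inner spans, from left to right. Both their first and their last periods increase strictly. Cut $I$ after the last period of each $A_j$, and on both sides of every period which lies in no inner span. Each piece is a single period or lies in some $A_j$. Since $A_j$ is not inner to such a piece, every piece has depth at most $d-1$. So the restriction of $P^*$ to each piece is in the corresponding list $\mathcal L_{d-1}$.

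At each cut define a vector $z$. If the span of $e$ is inner and crosses the cut, let $z_e$ be the flow through $e$ which serves periods before the cut. Otherwise let $z_e=0$. At most $K$ coordinates are non-zero.

If $z\ne0$, the cut is at the end of some $A_j$. Every inner span crossing it lies in some $A_{j'}$ with $j'>j$, and so begins no earlier than $A_{j+1}$. Hence $z$ is obtained from the restriction of $P^*$ to $A_j\cap A_{j+1}$. This interval is covered by *two* inner spans, so its depth is at most $d-2$. Thus $z\in W_d$. In the series system the $A_j$ are disjoint, and $z$ is always zero.

The pieces and these vectors form a path in $G_d(I,B)$. Each lot with an inner span is charged once, for its whole size, in the piece where its span ends. So the path has weight $\Phi(p^*)$ and key $X(p^*)$. By (i) and Lemma 1, every lexicographically best path for $\omega=(1,\pi)$ has plan $p^*$. Lemma 2 now gives $p^*\in\mathcal L_d(I)$.

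The same decomposition applies to the whole horizon, with $d=K$, $B=\emptyset$ and all spans regarded as inner. It gives a path of length $C(P^*)$. By (i), the output is optimal.

(iii) Let $t_d$ be the logarithm of the work needed to build all lists up to level $d$, and put $t_{-1}=0$. Then $t_0=O(\log n)$. The graph $G_d$ has $\log V=O(\log n+t_{d-2})$ and $\log(E+2)=O(\log n+t_{d-1})$. Therefore

$$t_d=O\big(t_{d-1}+(\log n+t_{d-2})\log n\big),$$

which gives $t_d=O((\log n)^{\lceil d/2\rceil+1})$. The last step is an ordinary shortest path computation, so it takes $\exp O(\log n+t_{K-1})$ operations. Since $\lceil(K-1)/2\rceil=\lfloor K/2\rfloor$, the first bound follows. For the series system $V\le n+1$, so $t_d=O((\log n)^2)$ for every $d\le N$.

In the quadratic model, all flows and carry vectors are sums of demands. The entries of (3), their sums along paths, and the numbers produced by elimination in fixed dimension all have polynomial length. ∎

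## 3. Parallel System with a Common Market

For the lower bound we need neither backlogging, lost sales nor delivery costs. Let $x_i^k$, $y_i^k$ and $s_i^k$ be the production, closing stock and delivery of facility $k$ in period $i$, and let $r_i$ be the demand. The problem is

$$
\text{minimize}\quad\sum_{i=1}^n\sum_{k=1}^N\{c_i^k(x_i^k)+h_i^ky_i^k\} \tag{4}
$$

subject to

$$
y_i^k=y_{i-1}^k+x_i^k-s_i^k,\qquad \sum_{k=1}^Ns_i^k=r_i,\qquad x,y,s\ge0,\qquad y_0^k=y_n^k=0. \tag{5}
$$

**Theorem 3.** *Fix $N\ge2$ and let $q=\lfloor N/2\rfloor$.*

*(a) In the oracle model, any algorithm which finds an optimal solution of (4)–(5) with probability at least $1/2$ needs $\exp\Omega((\log n)^{q+1})$ cost evaluations in the worst case.*

*(b) Under ETH, no algorithm solves (4)–(5) in the quadratic model in time $\exp o((\log\Lambda)^{q+1})$, where $\Lambda$ is the input length.*

A concave lot can contribute a term $-\ell^2$ to the cost, where $\ell$ is a linear function of many separate decisions. We shall make the rest of the system contribute at least $\ell^2$, with equality for very many values of $\ell$.

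Consider a row of variables $z_1,\dots,z_L$. A *chain form* is a quadratic form with integer coefficients whose only mixed terms are non-positive multiples of the products $z_{t-1}z_t$. A quadratic form has *overlap at most $d$* if it is given as

$$
T(z)-\sum_j\gamma_j\lambda_j(z)^2,\qquad \lambda_j(z)=\sum_{t\in I_j}a_{jt}z_t. \tag{6}
$$

Here $T$ is a chain form, the $\gamma_j>0$ and $a_{jt}$ are integers, and the $I_j$ are intervals, at most $d$ of which contain any index. The *$M$-box* is the set of integer vectors with all entries in $[-M,M]$.

Order the subsets of $\{1,\dots,m\}$ by the reflected Gray code. That is, list the subsets of $\{1,\dots,m-1\}$, and then list them again in reverse order with $m$ adjoined. Call a vector $(z_S)$, indexed by these subsets, *additive* if $z_S=\sum_{l\in S}z_{\{l\}}$ for all $S$.

**Lemma 3.** *For $m,M\ge1$ there are a chain form $T$ and an integer linear form $\ell$ in the variables $z_S$ such that, on the $M$-box:*

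*(a) $T(z)\ge\ell(z)^2$, with equality exactly at the additive vectors;*

*(b) $\ell$ is injective on the additive vectors.*

*Every product of neighbouring variables has a negative even coefficient in $T$. All coefficients have $O(2^m\log2M)$ bits.*

*Proof.* Call $z$ *affine* if it is an additive vector plus a constant vector. We first construct $T,\ell$ with the following two properties on the box. The difference $\Delta=T-\ell^2$ is non-negative and vanishes exactly at the affine vectors. Two affine vectors have the same value of $\ell$ exactly when they differ by a constant vector. For $m=0$, take $T=\ell=0$.

Suppose that $T$ and $\ell(z)=\sum_Sa_Sz_S$ have been constructed for $m-1$. Write a vector for $m$ as $(u,v)$, where $u_S=z_S$ and $v_S=z_{S\cup\{m\}}$. Let $S_0$ be the last set in the order for $m-1$, and put $\rho=v_{S_0}-u_{S_0}$. These two variables are neighbours. With $A=\sum_S|a_S|$ and $H=11M^2(A+1)$, define

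$$
\begin{aligned}
\ell'(u,v)&=H\{\ell(u)+\ell(v)\}+\rho,\\
T'(u,v)&=2H^2\{T(u)+T(v)\}+2H\sum_Sa_S(v_S^2-u_S^2)+\rho^2 .
\end{aligned}
$$

Then $T'$ is a chain form whose mixed coefficients are as required. Expansion gives $T'-\ell'^2=H^2Y+2HZ$, where

$$
\begin{aligned}
Y&=2\Delta(u)+2\Delta(v)+\{\ell(u)-\ell(v)\}^2,\\
Z&=\sum_Sa_S\{v_S^2-u_S^2-\rho(u_S+v_S)\}.
\end{aligned}
$$

On the box, $Y$ is a non-negative integer and $|Z|\le5M^2A<H/2$. By induction, $Y=0$ exactly when $u$ and $v$ are affine and differ by a constant vector, that is, when $z$ is affine. In that case $v_S-u_S=\rho$ for all $S$, so $Z=0$ too. Otherwise $Y\ge1$, and $H^2Y+2HZ>0$.

For affine $z$ we have $\ell'=2H\ell(u)+\rho$, with $|\rho|\le2M<H$. Hence $\ell'$ determines $\ell(u)$ and $\rho$, and these determine $z$ up to a constant vector. Conversely, adding a constant vector changes neither. This completes the induction.

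Finally, add $z_\emptyset^2$ to $T$. Equality now holds only at the additive vectors, which gives (a) and (b). Each step at most doubles the length of $A$ and adds $O(\log 2M)$ bits. The bound on the coefficients follows. ∎

We next substitute this construction into itself. Index the variables by $q$-tuples $S=(S_1,\dots,S_q)$ of subsets of $\{1,\dots,m\}$, ordered lexicographically with the Gray code order in each component. Let $U_q$ be the linear space of vectors of the form

$$
z_S=\sum_{l\in S_1\times\dots\times S_q}J_l, \tag{7}
$$

where $J$ is an array indexed by $\{1,\dots,m\}^q$. The entries of $J$ are the values of $z$ at the tuples of singletons.

**Lemma 4.** *Fix $q\ge1$. For $m,M\ge1$ there are a form $Q$ of overlap at most $2q-2$ and an integer linear form $\ell$ such that, on the $M$-box, $Q\ge\ell^2$ with equality exactly on $U_q$, and $\ell$ is injective on $U_q$. They can be computed in time polynomial in $2^m$ and $\log 2M$.*

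*Proof.* The case $q=1$ is Lemma 3. To pass from $q$ to $q+1$, take $Q,\ell$ for $q$ and the $mM$-box. Divide the new variables into consecutive blocks $z^S$ according to their first index $S$, and put $\zeta_S=\ell(z^S)$. Let $M'\ge1$ bound $|\ell|$ on the $M$-box, and take $T^\circ,\ell^\circ$ from Lemma 3 for $m$ and $M'$.

Let $-2\gamma_{SS'}$ be the coefficient of $\zeta_S\zeta_{S'}$ in $T^\circ$, for neighbours $S,S'$. Then

$$T^\circ(\zeta)=\sum_S\kappa_S\zeta_S^2-\sum_{\{S,S'\}}\gamma_{SS'}(\zeta_S+\zeta_{S'})^2,$$

where the second sum is over neighbouring pairs. The integer $\kappa_S$ is the coefficient of $\zeta_S^2$ in $T^\circ$ plus the adjacent $\gamma_{SS'}$. It is positive, because $T^\circ$ is non-negative at the unit vectors. Define

$$Q'(z)=\sum_S\kappa_SQ(z^S)-\sum_{\{S,S'\}}\gamma_{SS'}(\zeta_S+\zeta_{S'})^2,\qquad \ell'(z)=\ell^\circ(\zeta).$$

Each new square involves two consecutive blocks, so the overlap increases by at most two. Moreover,

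$$Q'-\ell'^2=\sum_S\kappa_S\{Q(z^S)-\ell(z^S)^2\}+\{T^\circ(\zeta)-\ell^\circ(\zeta)^2\}.$$

This is non-negative on the $M$-box. It vanishes exactly when every block lies in $U_q$ and $\zeta$ is additive.

Suppose every block lies in $U_q$. The vector $\sum_{l\in S}z^{\{l\}}$ lies in $U_q$ and in the $mM$-box, where $\ell$ is injective. Hence $\zeta$ is additive exactly when $z^S=\sum_{l\in S}z^{\{l\}}$ for all $S$. The equality set is therefore $U_{q+1}$. On this set, $\ell'$ determines $\zeta$, and $\zeta$ determines every block.

Each of the $q$ steps increases the lengths of the coefficients by a factor $2^{O(m)}$, which gives the time bound. ∎

We now turn such forms into production problems. Facility 1 will represent the chain form, and each square will become one lot at another facility.

**Lemma 5.** *Let $F$ be a function on $\{0,\dots,M\}^L$ which is the sum of a form (6) of overlap at most $N-1$ and tabulated integer functions of single variables. In polynomial time we can construct a constant $C_0$ and a quadratic-model instance of (4)–(5), with $O(NLM)$ periods, having the following properties.*

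*(a) The optimal cost is $C_0+\min F$.*

*(b) To each square $j$ correspond a lot, whose cost is strictly concave on $[0,R]$, and an integer $x_j^0$. For every $z$ there is a schedule of cost $C_0+F(z)$ in which this lot has size $x_j^0+\lambda_j(z)\in[0,R-1]$.*

*Proof.*

(i) *A convenient form.* It suffices to construct an instance in which holding is free, delivery from facility $k$ in period $i$ has an arbitrary real unit charge $e_i^k$, production costs are concave but need not increase, and some productions and deliveries are prohibited.

Indeed, by concavity some optimal schedule serves each demand from a single lot. Prohibitions can therefore be replaced by sufficiently large unit charges. Next put $h_i^k=H_1+e_{i+1}^k-e_i^k$, and add $e_i^k+H_1i+H_2$ to the unit production cost of facility $k$ in period $i$. Through these terms, a unit delivered from facility $k$ in period $i$ pays $e_i^k+H_1i+H_2$, whenever it was produced. So we may drop the delivery charges, and the objective changes only by a constant. Large $H_1$ and then $H_2$ make the holding rates non-negative and the production costs increasing on $[0,R]$. We continue these costs as constants beyond $R$.

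(ii) *Construction.* Write

$$F(z)=\sum_tf_t(z_t)-\sum_{t\ge2}b_tz_{t-1}z_t-\sum_j\gamma_j\lambda_j(z)^2,\qquad b_t\ge0.$$

Number the squares in order of the left ends of their intervals. Assign each square $j$ to a facility $k(j)\in\{2,\dots,N\}$ so that the intervals assigned to one facility are disjoint. A greedy assignment from left to right does this. Put

$$x_j^0=M\sum_{t:\,a_{jt}<0}|a_{jt}|,\qquad \varphi_j(x)=\gamma_j\{(x_j^0)^2-(x-x_j^0)^2\}.$$

Let $\Gamma$ bound all $|\varphi_j'|$ on $[0,\,M\sum_{j,t}|a_{jt}|]$. Choose an integer $\sigma>4\Gamma$, and let $\theta=2M+2$.

The horizon consists of windows $t=1,\dots,L$. Each production opportunity and each demand below occupies its own period. All other production is prohibited.

At the start of the first window of $I_j$, facility $k(j)$ may produce *lot $j$*, at cost $\varphi_j(x)-\sigma jx$. Within window $t$, facility 1 has opportunities $(t,0),\dots,(t,M)$, in this order. Opportunity $(t,s)$ has

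$$\text{unit cost }-\sigma(\theta t+s),\qquad\text{set-up cost }\sigma D(s+M+1)+\tilde f_t(s).$$

The numbers $\tilde f_t(s)$ and $D\ge1$ will be chosen below.

Facility 1 may serve any demand without a delivery charge. Other facilities may serve only where stated. For each $s=1,\dots,M$, window $t$ contains the following demands.

- **Type A.** If $t\ge2$, a demand $b_t/\sigma$ between opportunities $(t,s-1)$ and $(t,s)$.
- **Type B.** For each $j$ with $a_{jt}>0$, a demand $a_{jt}$ between the same two opportunities. Facility $k(j)$ may serve it at the unit charge $\sigma j-\sigma(\theta t-\frac12)$.
- **Type C.** For each $j$ with $a_{jt}<0$, a demand $|a_{jt}|$ after opportunity $(t,M)$. Facility $k(j)$ may serve it at the unit charge $\sigma j-\sigma(\theta t+s-\frac12)$.

Each window ends with one further demand of size $D$.

(iii) *Cost with one set-up per window.* Suppose that facility 1 sets up exactly at the opportunities $(t,z_t)$. For any demand, the linear unit prices of the available lots, including delivery, differ from each other by at least $\sigma/2$. Moving flow between two lots changes $\sum_j\varphi_j$ by at most $2\Gamma<\sigma/2$ per unit. So it is optimal to serve every demand at its lowest linear price.

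It follows that a type B demand goes to lot $j$ if $s\le z_t$, and to $(t,z_t)$ otherwise. A type C demand goes to lot $j$ if $s>z_t$, and to $(t,z_t)$ otherwise. Lot $j$ therefore has size

$$\sum_{a_{jt}>0}a_{jt}z_t+\sum_{a_{jt}<0}|a_{jt}|(M-z_t)=x_j^0+\lambda_j(z),$$

which is at most $R-D$. The function $\varphi_j$ contributes $-\gamma_j\lambda_j(z)^2$ plus a constant. The linear costs of the type B and C demands in window $t$ depend only on $z_t$.

The type A demands in window $t$ cost

$$-b_t\big[z_t\{\theta(t-1)+z_{t-1}\}+(M-z_t)(\theta t+z_t)\big].$$

This is $-b_tz_{t-1}z_t$ plus a function of $z_t$. The demand $D$ and the first term of the set-up cost together give the constant $\sigma D(M+1-\theta t)$.

Choose $\tilde f_t$ so that it and the functions of $z_t$ arising from types A, B and C add up to $f_t$. This choice does not depend on $D$. The total cost is then $F(z)$ plus a constant.

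(iv) *Other choices of set-ups.* For an arbitrary feasible set of set-ups, serve each demand $D$ from the latest preceding set-up, which is the cheapest. Consider the contribution of window $t$ to the coefficient of $\sigma D$ in the total cost.

- With one set-up in the window, it is $M+1-\theta t$.
- With two or more, it is at least $2M+2-\theta t$.
- With none, it is at least $-\theta(t-1)-M=M+2-\theta t$.

The sum of all remaining costs is bounded in absolute value independently of $D$. Choose $\sigma D$ larger than twice this bound and larger than every $|\tilde f_t(s)|$. Then all set-up costs are positive, and an optimal schedule has exactly one set-up in each window. Together with (iii), this proves (a) and (b). All numbers used have polynomial length. ∎

*Proof of Theorem 3.* Take $Q,\ell$ from Lemma 4. The form $Q-\ell^2$ has overlap at most $2q-1\le N-1$, so Lemma 5 applies with $L=2^{qm}$.

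(a) Let $M=m^q2^m$ and $F=Q-\ell^2$. Every array $J$ with entries in $\{0,\dots,2^m-1\}$ gives a minimizer of $F$ by (7). These minimizers have distinct values of $\ell$. Hence the lot corresponding to $\ell^2$ takes at least $\tau=2^{m^{q+1}}-1$ distinct integer sizes $\xi\in[1,R-1]$ in optimal schedules.

For each such $\xi$, form a new instance by replacing the cost of this lot on $[\xi-\frac12,\xi+\frac12]$ by its chord. The cost remains concave and non-decreasing, and it is strictly lower at $\xi$. In every optimal schedule of the new instance, the size of this lot therefore lies in $(\xi-\frac12,\xi+\frac12)$. These $\tau$ open intervals are disjoint.

Run an algorithm which makes at most $E$ evaluations on the original instance. Its evaluations and its output for this lot meet at most $E+1$ of the intervals. So some interval is met with probability at most $(E+1)/\tau$. A run which misses that interval proceeds identically on the corresponding new instance, and fails there. Thus $E+1\ge\tau/2$.

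The instance has $2^{O(m)}$ periods. For any large $n$ we may therefore take $m=\Theta(\log n)$ and append periods without demand. This proves (a).

(b) Given a 3-SAT formula with $\nu$ variables, let $m=\lceil\nu^{1/(q+1)}\rceil$. After adding dummy variables, divide the variables into groups of size $m$, indexed by $l\in\{1,\dots,m\}^q$. Give each pair consisting of a group and a truth assignment to it a distinct label $u\in\{1,\dots,\mu\}$, where $\mu=m^q2^m$.

Put $g=3^q$ and $W=g\mu^g+1$. Define the *code* of $u$ to be $\sum_{s=0}^gu^sW^s$. In a sum of at most $g$ codes, the digits in base $W$ are the power sums of the labels, of degrees $0,\dots,g$. By Newton's identities, the sum determines the labels.

Let $M=m^qW^{g+1}=2^{O(m)}$. Obtain $F$ from $Q-\ell^2$ by adding the following penalties, each a function of one variable.

- For each group $l$, take $S=(\{l_1\},\dots,\{l_q\})$. Charge one unless $z_S$ is the code of an assignment to that group.
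- For each clause, let its variables lie in groups $l,l',l''$, and take $S_j=\{l_j,l'_j,l''_j\}$ for $j=1,\dots,q$. The product $S_1\times\dots\times S_q$ contains these groups and has at most $g$ members. Charge one unless $z_S$ is a sum of codes, one for each group in the product, whose assignments satisfy the clause.

A satisfying assignment gives an array $J$ of codes, and (7) then gives $F(z)=0$. Conversely, if $F(z)=0$, then $z$ has the form (7), and the first penalties show that $J$ encodes an assignment. Since the sums determine their labels, the second penalties show that it satisfies every clause. As $F\ge0$, the formula is satisfiable exactly when $\min F=0$.

Lemma 5 constructs the corresponding instance in time $2^{O(m)}$. So $(\log\Lambda)^{q+1}=O(\nu)$, and an algorithm as in (b) would decide 3-SAT in time $2^{o(\nu)}$. ∎

## 4. Series System with Lost Sales at the Final Facility

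We return to the system of [11], with linear holding and backlogging costs. Let $w_i$ be the backlog in period $i$, and allow an amount $u_i$ of the demand to be lost at unit penalty $l_i$. The problem is

$$
\text{minimize}\quad\sum_{i=1}^n\Big[\sum_{k=1}^N\{c_i^k(x_i^k)+h_i^ky_i^k\}+p_iw_i+l_iu_i\Big] \tag{8}
$$

subject to

$$
\begin{cases}
y_i^k=y_{i-1}^k+x_i^k-x_i^{k+1}, & k<N,\\
y_i^N-w_i=y_{i-1}^N-w_{i-1}+x_i^N-(r_i-u_i),\\
x,y,w\ge0,\quad 0\le u_i\le r_i,\quad y_0^k=y_n^k=w_0=w_n=0.
\end{cases} \tag{9}
$$

**Theorem 4.** *For every fixed $N\ge2$, problem (8)–(9) can be solved in $n^{O(\log n)}$ operations, and requires $n^{\Omega(\log n)}$ cost evaluations in the oracle model. Under ETH, its quadratic model cannot be solved in time $\Lambda^{o(\log\Lambda)}$. The lower bounds hold even if holding is free and backlogging is prohibited.*

*Proof.* The upper bound is part of Theorem 2.

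For the lower bounds, take the instances of Theorem 3 with $q=1$, in the form constructed in part (ii) of the proof of Lemma 5. There is only one square, so the second parallel facility has a single lot. If the first parallel facility produces $X$ in total, this lot has size $R-X$.

Build a series system with free holding as follows.

- Facility $N$ has the production costs of the first parallel facility.
- Facilities $2,\dots,N-1$ have zero costs.
- Facility 1 may produce only in period 1, at the cost $\varphi_1(R-X)-\varphi_1(R)$ for $X$ units. This is a strictly concave quadratic.
- A demand may be lost exactly when the second parallel facility could serve it. The unit penalty is the corresponding delivery charge minus $\sigma$.

Schedules of the two systems correspond, and their costs differ by the constant $\varphi_1(R)$.

Add a large number $H$ to the unit production costs of facilities 1 and $N$, and add $2H$ to each penalty. This adds $2HR$ to every schedule, makes the production costs increasing on $[0,R]$, and makes the penalties non-negative. Prohibitions, including that of backlogging, can again be replaced by large unit charges.

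Both parts of the proof of Theorem 3 now apply with $q=1$. In part (a), the chords are taken in the cost of facility 1, around the sizes $R-\xi$. ∎

**Corollary.** *Assume ETH and fix $N\ge2$. In the quadratic model, the decision versions of (4)–(5) and (8)–(9) belong to NP, but are neither in P nor NP-hard. The parallel problem with $N+2$ facilities has no polynomial time reduction to the parallel problem with $N$ facilities.*

*Proof.* A plan is a certificate of polynomial length. The reductions in Theorems 3 and 4 only compare the optimal cost with a given constant, so neither decision problem is in P. If either were NP-hard, Theorem 2 would solve 3-SAT in quasi-polynomial time. Finally, polynomial time reductions preserve a bound $\exp O((\log\Lambda)^{q+1})$, where $q=\lfloor N/2\rfloor$. Theorem 3 excludes this bound for $N+2$ facilities. ∎

The lower bounds concern exact solution, and they use time-varying data with polynomially many digits. For acyclic networks other than the series and parallel systems, Theorem 2 gives a quasi-polynomial bound, but we have not determined the exact power of the logarithm.
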